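# The cost of drift variability: Lower bounds on the decision times of integrators and linear networks in two-alternative forced choice tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how quickly decision models can approach the lowest attainable error rate when drift varies normally across trials, the starting point is fixed, and the alternatives are equally likely. Let ε be the excess over that error rate, and let ε → 0. An unrestricted observer needs a mean decision time of order $\varepsilon^{-1/2}$, and the drift diffusion model needs a further factor of $\log(1/\varepsilon)$. We prove that a suitably tuned leaky integrator is asymptotically twice as fast as the drift diffusion model. This disproves a conjecture of Bogacz, Brown, Moehlis, Holmes and Cohen (2006). No time-homogeneous one-dimensional integrator, linear or not, improves on the factor of two. For linear networks with $n$ units, real eigenvalues and one fixed threshold per response, the least possible further factor is the $n$-fold iterated logarithm of $1/\varepsilon$, up to a power. An eleven-unit example shows that oscillations remove this factor entirely.

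## 1. Introduction

When every trial of a two-alternative forced choice task is equally difficult, the drift diffusion model (DDM) has the shortest mean decision time (DT) at each error rate (ER) (Wald & Wolfowitz, 1948). Bogacz et al. (2006) used this fact to identify the best parameters of several neural networks, namely those at which the network reduces to the DDM. Here we determine how far such networks can improve on the DDM when difficulty varies and accuracy is near its limit.

### 1.1. The conjectured optimality of balance

Fits to data usually let the drift vary normally from trial to trial (Ratcliff, 1978). Bogacz et al. (2006) conjectured that their conclusion survives this change if the starting point is fixed. That is, the mutual inhibition model (Usher & McClelland, 2001) should still be fastest at a given ER when decay and inhibition are equal and large (their Section 4.2 and Table 1). They also showed that drift variability puts a positive floor under the ER (their Section 4.3.3). We study the time needed to approach this floor.

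### 1.2. Earlier work on variable difficulty

Constant boundaries are known to be suboptimal for an observer who is free to use any rule. Chernoff (1961) and Bather (1962) treated the sequential test for the sign of a normally distributed drift, and Lai (1988) gave nearly optimal tests. Optimal time-varying boundaries were later studied by Drugowitsch et al. (2012), Moran (2015), Ekström & Vaicenavicius (2015) and Fudenberg et al. (2018). Malhotra et al. (2018) emphasized that these boundaries can rise as well as fall. The order $\varepsilon^{-1/2}$ for the unrestricted observer, and the idea of an initially rising boundary, come from this literature.

Those results do not say what a network with a few units and constant parameters can achieve. Van Ravenzwaaij et al. (2012) examined how well the equivalence between inhibition models and the DDM withstands more realistic assumptions. Leak is known to help when the starting point varies (Bogacz et al., 2006) or the stimulus changes within a trial (Veliz-Cuba et al., 2016), neither of which occurs here. We know of no earlier lower bound that separates either of the model classes below from the unrestricted observer by an unbounded factor.

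### 1.3. Overview of the article

Section 2 defines the task and the models. Section 3 treats one-dimensional integrators, Section 4 treats linear networks, and Section 5 discusses the scope of the results. The main text gives statements and intuition. All proofs are in Appendix A.

## 2. Background

### 2.1. The decision problem

We scale the noise to unit strength, so that the accumulated evidence obeys

$$dX=A\,dt+dW,\qquad X(0)=0. \tag{2.1}$$

The two alternatives are equally likely. Under the first, $A$ is drawn from the normal density $q$ with mean $m_A>0$ and standard deviation $s_A>0$. Under the second, $-A$ has this density. No rule has an ER below

$$\mathrm{ER}_0=\Phi(-m_A/s_A), \tag{2.2}$$

where $\Phi$ is the standard normal distribution function.

The *best DT* of a class of models is the infimum of DT over its members with $\mathrm{ER}\le \mathrm{ER}_0+\varepsilon$. Model parameters may depend on ε, while $m_A$ and $s_A$ stay fixed.

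### 2.2. One-dimensional integrators

A one-dimensional integrator obeys

$$dx=f(x)\,dt+dX,\qquad x(0)=0, \tag{2.3}$$

with $f$ measurable and locally bounded. It gives response 1 on reaching $z_+>0$ and response 2 on reaching $-z_-<0$. With $z_+=z_-=z$, the choice $f=0$ is the DDM, and $f(x)=\lambda x$ is the Ornstein-Uhlenbeck (O-U) model.

The mutual inhibition model with decay $k$ and inhibition $w$ converges to the O-U model as $k+w\to\infty$ with $\lambda=w-k$ fixed. The conjecture therefore implies that $\lambda=0$ is best.

### 2.3. Linear networks

A linear network with $n$ units has a state $y\in\mathbb R^n$, a fixed initial state, and dynamics

$$dy=(By+I)\,dt+v\,dX+\Sigma\,dW'. \tag{2.4}$$

Here $B,I,v,\Sigma$ are constant, and $W'$ is an independent Wiener process of any dimension. There are two linear readouts, $r_1\cdot y$ and $r_2\cdot y$, each starting below its own constant threshold. The first to reach threshold determines the response. We assume no symmetry and no bounds on the parameters.

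We call the network *non-oscillatory* if all eigenvalues of $B$ are real. They may have either sign. With the summed input constant across trials, as in Bogacz et al. (2006), the race, mutual inhibition and feedforward inhibition models are non-oscillatory networks with two units. The pooled inhibition model has three units, and is non-oscillatory when its inhibitory pool decays fast enough.

## 3. Optimal performance of one-dimensional integrators

Let $K=\pi q(0)\sqrt{q'(0)/24}$.

**Theorem 1.** *As ε → 0, the best DT of the DDM is*

$$(K+o(1))\,\varepsilon^{-1/2}\log(1/\varepsilon). \tag{3.1}$$

*The best DT of the O-U models with $\lambda<0$, and the best DT of all one-dimensional integrators, are both*

$$(K/2+o(1))\,\varepsilon^{-1/2}\log(1/\varepsilon). \tag{3.2}$$

Thus, for every $m_A$ and $s_A$, the conjecture fails at all error rates sufficiently close to the floor.

The reason is that errors and time come from different trials. Avoidable errors occur when $|A|$ is of order $1/z$. Time is spread evenly over the octaves of $|A|$ between $1/z$ and 1, which produces the logarithm. A leak of order $1/z^2$ barely affects most of these octaves. On the hardest trials, however, it repeatedly draws the state back toward the origin, and raises the log odds of following the drift from $2|A|z$ toward $4|A|z$. The threshold can then be halved.

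## 4. Optimal performance of linear networks

### 4.1. Networks without oscillations

Write $\log^{(n)}$ for the $n$-fold iterated logarithm.

**Theorem 2.** *For each $n\ge1$ there are positive constants $c,C,\gamma_n$ such that, for small ε, the best DT of non-oscillatory networks with $n$ units satisfies*

$$c\,\varepsilon^{-1/2}\big[\log^{(n)}(1/\varepsilon)\big]^{\gamma_n}\le \mathrm{DT}\le C\,\varepsilon^{-1/2}\log^{(n)}(1/\varepsilon). \tag{4.1}$$

*For $n=2$, the upper bound is attained by the mutual inhibition model with finite $k=w$ and a suitable negative summed input.*

Each additional unit therefore improves the best DT by an unbounded factor.

For the upper bound, one unit integrates the evidence and the others raise its effective threshold in steps, so that easier trials finish at lower thresholds. The lower bound must also exclude other devices, including transient channels, unstable modes, fast noise and finely tuned cancellations. We expand a readout's response to drift in $n$ cascade filters. We then show that the effective threshold can take a large step only when the dominant filter changes.

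### 4.2. Networks with oscillations

**Theorem 3.** *For small ε, every decision rule with $\mathrm{ER}\le\mathrm{ER}_0+\varepsilon$ has $\mathrm{DT}\ge c\,\varepsilon^{-1/2}$. Some linear network with eleven units, and some non-real eigenvalues, meets this ER with $\mathrm{DT}\le C\varepsilon^{-1/2}$.*

The first assertion is the classical benchmark. The second shows that the restriction on eigenvalues in Theorem 2 cannot be dropped. In the example, two oscillations hold the effective threshold high except when their phases nearly coincide. A continued fraction fixes the times and depths of these coincidences. The link between continued fractions and near-zeros of linear systems appears in Chonev et al. (2016), where it is used for questions of decidability.

**Table 1.** Best DT multiplied by $\sqrt\varepsilon$, as ε → 0.

| Class of models | Scaled DT |
|---|---|
| DDM | $\sim K\log(1/\varepsilon)$ |
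| Leaky O-U models; all one-dimensional integrators | $\sim (K/2)\log(1/\varepsilon)$ |
| Non-oscillatory networks, $n$ units | $[\log^{(n)}(1/\varepsilon)]^{\Theta(1)}$ |
| All linear networks, 11 units; all decision rules | $\Theta(1)$ |

## 5. General discussion

### 5.1. Summary

Near the error floor, reduction to the DDM no longer identifies the best network. One state variable allows a gain of exactly two, and further variables allow unbounded gains. Nevertheless, no fixed number of non-oscillatory linear units comes within a constant factor of the unrestricted observer.

### 5.2. Limitations and extensions

The results are asymptotic, and logarithms grow slowly. For the participant fitted by Bogacz et al. (2006), the floor is about 0.06%, while their simulations used an ER of 2%. Our theorems do not conflict with balance being nearly optimal there.

For $n\ge2$ we have not determined the exact power in Equation 4.1, and our $\gamma_n$ is small. The oscillatory example needs precisely tuned, noiseless units, and is not offered as a biological model. Nonlinear networks with several units lie outside both Theorem 1 and Theorem 2.

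## Appendix A. Mathematical details

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constants depending only on $q$ and $n$.

### A.1. Rescaling and a bound for all decision rules

Given a large $M$, measure time in units of $M^2$, evidence in units of $M$, and drift in units of $1/M$. Equation 2.1 and both model classes keep their form. Everything below is in these units, except DT itself.

Let $\tau$ be the response time and $P_a$ the law given $A=a$. For $a>0$ put

$$p(a)=\tfrac12[P_a(\text{response 2})+P_{-a}(\text{response 1})],\qquad \theta(a)=\tfrac12[E_a\tau+E_{-a}\tau],$$

and let $q_\pm(a)=q(a)\pm q(-a)$. For a rule with finite DT, pairing the drifts $a$ and $-a$ gives

$$M^2(\mathrm{ER}-\mathrm{ER}_0)=\int_0^\infty Mq_-(a/M)\,p(a)\,da,\qquad \mathrm{DT}=M\int_0^\infty q_+(a/M)\,\theta(a)\,da. \tag{A.1}$$

We have $0\le q_-(a)\lesssim a$, and $q_-(a)\sim2q'(0)a$ as $a\to0$. On $[0,1]$, $q_-(a)\asymp a$ and $q_+(a)\asymp1$. Hence, if $\mathrm{ER}\le\mathrm{ER}_0+\varepsilon$ and $M\asymp\varepsilon^{-1/2}$,

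$$\int_0^M a\,p(a)\,da\lesssim1,\qquad \int_0^M\theta(a)\,da\lesssim \mathrm{DT}/M. \tag{A.2}$$

By the Girsanov formula and the Cauchy-Schwarz inequality, adding a deterministic drift $d(t)$ to $W$ turns a probability $P$ into at most

$$\exp\Big(\tfrac12\int d(t)^2dt\Big)\sqrt P. \tag{A.3}$$

For $t\ge M^{-2}$, Equation A.2 supplies an $a\in[1/(2\sqrt t),1/\sqrt t]$ with $p(a)\lesssim t$. Applying Equation A.3 to each response separately yields

$$P_0(\tau\le t)\lesssim\sqrt t\qquad(t\ge M^{-2}). \tag{A.4}$$

A second application gives $P_a(\tau\le t_0)\le1/2$ for $|a|\le1$ and a small constant $t_0$. Thus $\mathrm{DT}\gtrsim M$, which is the first assertion of Theorem 3.

### A.2. Proof of Theorem 1

Define

$$s_\pm(x)=\exp\Big(-2\int_0^{\pm x}f\Big),\qquad H_\pm(a)=\int_0^{z_\pm}s_\pm(x)e^{2ax}dx,\qquad S(y)=\int_y^{z_+}s_+(x)e^{-2ax}dx.$$

The standard scale function and Green function formulae (Karlin & Taylor, 1981, Chapter 15) give

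$$2p(a)=\frac1{1+H_-(a)/H_+(-a)}+\frac1{1+H_+(a)/H_-(-a)}, \tag{A.5}$$

$$E_a\tau\ge2P_a(\text{response 1})\int_0^{z_+}\frac{S(y)}{-S'(y)}\,dy. \tag{A.6}$$

The right side of Equation A.6 is the mean time spent above zero.

#### A.2.1. The DDM and the O-U model

Take $M$ equal to the original threshold and $\lambda=-\gamma/M^2$, with $\gamma\ge0$ fixed. After rescaling, the thresholds are $\pm1$ and $f(x)=-\gamma x$.

By Equation A.5, $p_\gamma(a)$ is the mean of $1/(1+e^{4ax})$ under the density on $[0,1]$ proportional to $e^{\gamma x^2}\cosh(2ax)$. As $\gamma$ grows, this density increases stochastically and concentrates at 1. So $p_\gamma(a)$ decreases from $1/(1+e^{2a})$ to $1/(1+e^{4a})$. Consequently $J_\gamma=\int_0^\infty a\,p_\gamma(a)\,da$ decreases from $\pi^2/48$ to $\pi^2/192$. By dominated convergence,

$$M^2(\mathrm{ER}-\mathrm{ER}_0)\to2q'(0)J_\gamma\qquad(M\to\infty). \tag{A.7}$$

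For the DDM, $\theta(a)=\tanh(a)/a$, so $\mathrm{DT}\sim2q(0)M\log M$. Its ER falls and its DT rises with the threshold, and Equation 3.1 follows.

For $\gamma>0$, the function $\theta$ is locally bounded, and optional stopping gives $\theta(a)\le1/(a-\gamma)$ for $a>\gamma$. Hence $\mathrm{DT}\le(2q(0)+o(1))M\log M$. By Equation A.7, the ratio of this DT to that of the DDM at the same ER is asymptotically at most $\sqrt{J_\gamma/J_0}$. This tends to $1/2$ as $\gamma\to\infty$, which proves the upper bound in Equation 3.2.

The gain carries over to finite mutual inhibition networks. Such a network responds when $|x_1|+x_2$ reaches $z$. Here $x_1$ is the O-U model, and $x_2$ is an independent O-U process with decay $k+w$ and fixed input. As $k+w\to\infty$, $x_2\to0$ locally uniformly in probability, so the response and its time converge in probability.

The times also have uniformly exponential tails. At each integer time, $|x_1|>z+1$ has conditional probability bounded away from zero. Moreover, $x_2<-1$ at half of the first $N$ integer times has exponentially small probability, because the Gaussian vector of these values has small means and a covariance matrix of small norm. Hence ER and DT both converge.

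#### A.2.2. The lower bound for arbitrary integrators

Define $M$ by $M^2\varepsilon=2q'(0)\pi^2/192$, and fix a small $\eta>0$. Choose $\Lambda$ so large that

$$\int_{1/\Lambda}^{\Lambda}\frac{a\,da}{1+e^{4(1-\eta)a}}>\frac{\pi^2}{192}.$$

For small ε, Equation A.1 shows that every integrator meeting the error requirement has some $a_1\in[1/\Lambda,\Lambda]$ with $p(a_1)\le1/(1+e^{4(1-\eta)a_1})$.

Define $\rho_\pm\in[0,z_\pm]$ by $H_\pm(a_1)=e^{4a_1\rho_\pm}H_\pm(-a_1)$. For positive $x,y$ with $xy\ge1$,

$$\frac1{1+x}+\frac1{1+y}\ge\frac2{1+\sqrt{xy}}.$$

Applied to Equation A.5, this gives

$$\rho_++\rho_-\ge2-2\eta. \tag{A.8}$$

Suppose that $\rho_+>2\eta$, and put $r=\rho_+-\eta$. The part of $H_+(a_1)$ coming from $[0,r]$ is at most $e^{4a_1r}H_+(-a_1)$. The part from $[r,z_+]$ is therefore at least $(4\eta/\Lambda)H_+(-a_1)$. Cut this interval into cells of length $\eta$. Summing a geometric series shows that some cell, with left endpoint $r'\ge r$, contributes at least $c_\eta e^{-r'}H_+(-a_1)$.

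For $a\ge\Lambda$ we have $S(0)\le H_+(-a_1)$, and so

$$S(r')\ge c_\eta e^{-r'}e^{-2(a+\Lambda)(r'+\eta)}S(0).$$

Thus $\log[S(0)/S(r')]\le2(a+C_\eta)(r'+\eta)$. The Cauchy-Schwarz inequality now gives

$$2\int_0^{r'}\frac{S}{-S'}\ge\frac{2r'^2}{\log[S(0)/S(r')]}\ge\frac{\rho_+-2\eta}{a+C_\eta}.$$

The resulting bound in Equation A.6 is trivial if $\rho_+\le2\eta$. By reflection, the same bound holds for drift $-a$ with $\rho_-$.

By Equation A.5, $p$ is decreasing, so Equation A.2 gives $p(a)\lesssim a^{-2}$ for $a\le M$. Together with Equation A.8, this shows that for $a$ between a large constant and $M$,

$$\theta(a)\ge\frac{(1-3\eta)(1-Ca^{-2})}{a+C_\eta}.$$

Integrating up to $\eta M$ in Equation A.1, we obtain

$$\mathrm{DT}\ge(1-3\eta-o(1))\Big(\min_{[0,\eta]}q_+\Big)M\log M,$$

uniformly over integrators. Letting $\eta\to0$ completes the proof. ∎

### A.3. The upper bounds in Theorems 2 and 3

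**Lemma 1.** *Let $b>0$ be continuous, with $b(t)\gtrsim t^{1/3}$ on $[0,1/2]$ and $b\lesssim1$ at the positive integers. Let $U$ be either zero or an independent centered O-U process started at zero, with unit noise and decay rate at least 1. Respond with the sign of $X$ when first $|X|+U\ge b$. Then $\mathrm{ER}-\mathrm{ER}_0\lesssim M^{-2}$, and*

$$\frac{\mathrm{DT}}M\lesssim1+\int_0^1\min\Big\{M,\ \inf_{0<s\le t}\frac{b(s)+E|U(s)|}{s}\Big\}dt. \tag{A.9}$$

*Proof.* The likelihood ratio at $\tau$ gives $p(a)\le E_0e^{-a^2\tau/2}$. Hence $\int_0^\infty a\,p(a)\,da\le E_0(1/\tau)$. Since $|U|$ is at most twice the running maximum of the absolute value of its driving noise,

$$P_0(t/2<\tau\le t)\lesssim\exp(-ct^{-1/3})\qquad(t\le1/2).$$

Summing over dyadic $t$ shows that $E_0(1/\tau)\lesssim1$, which proves the error bound.

Let $V(t)=\int_{\mathbb R}P_a(\tau>t)\,da$. Equation A.1 gives $\mathrm{DT}/M\lesssim\int_0^\infty\min\{M,V(t)\}\,dt$. Because $\int_{\mathbb R}P_a(|X(s)|<r)\,da=2r/s$, we have $V(t)\le2(b(s)+E|U(s)|)/s$ for all $s\le t$.

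For an integer $N$, survival to time $2N$ confines both $X(N)$ and the independent increment $X(2N)-X(N)$. Conditioning on $U$, whose variance is bounded, gives $V(2N)\lesssim N^{-1}N^{-1/2}$. Thus times $t\ge1$ contribute $O(1)$. ∎

In both constructions we take $M$ to be a large constant multiple of $\varepsilon^{-1/2}$, so that Lemma 1 secures the required ER.

#### A.3.1. A threshold with $n$ steps

Put $L_i=\log^{(i)}M$. Let $z_1=1$ and $z_j=1/L_{n-j+1}$ for $2\le j\le n$. With $\kappa_j=z_{j+1}^{-3}$, define

$$b(t)=z_n+\sum_{j=1}^{n-1}z_j(1-e^{-\kappa_jt}). \tag{A.10}$$

One perfect integrator and $n-1$ leaky units with constant inputs realize this rule, and $B$ is diagonal.

On $[z_{j+1}^3,z_j^3]$ we have $b\ge z_j/2$, and on $[0,z_n^3]$ we have $b\ge z_n$. So $b(t)\ge t^{1/3}/2$ on $[0,1]$, and Lemma 1 applies. Moreover,

$$\int_{1/M}^1\frac{b(t)}t\,dt\le z_nL_1+\sum_{j=1}^{n-1}z_j(1+3L_{n-j+1})\lesssim L_n.$$

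This proves the upper bound in Equation 4.1.

For $n=2$, take the mutual inhibition model with $k=w=\kappa_1/2$, summed input $-\sqrt2\kappa_1$ and unit thresholds $z_2/\sqrt2$. Its difference mode is $X$, and its sum mode is $U-(1-e^{-\kappa_1t})$. Since $E|U(t)|\le\sqrt t$, the noise adds only $O(1)$ to Equation A.9. ∎

#### A.3.2. An oscillating threshold

Let $d_i=2i^2$, and let $\omega$ be the finite continued fraction $[0;d_J,\dots,d_1]$. Label the denominators of its convergents $1=Q_J<\dots<Q_0=Q$. Then $d_i\le Q_{i-1}/Q_i\le d_i+1$. Choose $J$ so that $Q\ge M$.

Write $\|\cdot\|$ for distance to the nearest integer. The classical approximation properties of convergents (Khinchin, 1964) are

$$\|Q_i\omega\|\le\frac1{Q_{i-1}},\qquad \|r\omega\|\ge\frac1{2Q_{i-1}}\quad\text{for integers }0<r<Q_{i-1}. \tag{A.11}$$

Take $U=0$ and

$$b(t)=Q^{-1/3}+Q^2\sin^2(\pi Qt)+(Qt)^2\sin^2(\pi\omega Qt). \tag{A.12}$$

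The derivative $b'$ lies in the span of $1$, $t$, the sine and cosine of $2\pi Qt$, and the sine and cosine of $2\pi\omega Qt$ multiplied by $1,t,t^2$. This ten-dimensional space is closed under differentiation. Ten linear units therefore generate $b(t)-b(0)$, and an eleventh holds $X$.

We check the hypotheses of Lemma 1. At integer times $b=Q^{-1/3}$, and for $t\le1/Q$ we have $b\ge t^{1/3}$. For $1/Q\le t\le1/2$, put $s=Qt$ and let $r$ be the integer nearest to $s$. Choose $i$ with $Q_i\le r<Q_{i-1}$. Since $\|r\omega\|\le\|s\|+\|\omega s\|$,

$$b(t)\ge4s^2(\|s\|^2+\|\omega s\|^2)\ge\tfrac12r^2\|r\omega\|^2\ge\frac1{8(d_i+1)^2}.$$

Also $t\le Q_{i-1}/Q\le2^{1-i}$, so $b(t)\gtrsim t^{1/3}$.

At the times $t_i=Q_i/Q$, Equation A.11 gives $b(t_i)\le Q^{-1/3}+\pi^2/d_i^2$. Use $s=t_i$ for $t\in[t_i,t_{i-1}]$ in Equation A.9. The integral is then at most

$$\frac MQ+\sum_{i=1}^J(d_i+1)\Big(Q^{-1/3}+\frac{\pi^2}{d_i^2}\Big)\lesssim1,$$

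because $Q\ge2^J$. This proves Theorem 3. ∎

### A.4. The lower bound in Theorem 2

Take $M=\varepsilon^{-1/2}$ and any non-oscillatory network meeting the error requirement. Under drift $a$, the first readout minus its threshold equals

$$N(t)+aG(t)-b(t).$$

Here $b$ is deterministic, and

$$G(t)=\int_0^tr_1\cdot e^{Bs}v\,ds,\qquad N(t)=\int_0^tr_1\cdot e^{B(t-s)}(v\,dW(s)+\Sigma\,dW'(s)).$$

We let the dynamics continue after the response. Define the *margin* $m=b-N$, and let

$$a_*(t)=\sup\{a\in[0,M]:m(u)>a|G(u)|\text{ for all }u\le t\},$$

with $a_*(t)=0$ if the set is empty. This function is non-increasing.

If $0<a<a_*(t)$, then under drift $a$ either $\tau>t$ or the response is 2. Equation A.2 therefore gives

$$E\int_0^1a_*(t)\,dt\le2\int_0^M(\theta+p)\,da\lesssim1+\mathrm{DT}/M.$$

Set $R=C_1(1+\mathrm{DT}/M)$, with $C_1$ a large constant. By Markov's inequality, with probability at least $1/2$,

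$$\int_0^1a_*(t)\,dt\le R. \tag{A.13}$$

We will bound $\log^{(n)}M$ by a power of $R$. We may assume $G\not\equiv0$, since otherwise Equation A.4 gives $R\gtrsim M$.

#### A.4.1. Lower bounds on the margin

Set $G=0$ at negative times.

**Lemma 2.** *Let $M^{-2}\le t\le1/4$ and $0<h\le t$. Each of the following fails with probability $O(t^{1/4})$.*

1. $m(u)>|G(u)-G(u-h)|/\sqrt h$ *for all $u\le t$.*
2. $m(u)>b(u)-b(u+h)+|G(u+h)|/\sqrt{2t}$ *for all $u\le t$.*
3. $m(u)>[b(u)-b(u-h)]/5$ *for all $u\in[h,t]$.*
4. $m(u)>\min_{[h,2h]}|G|\big/\sqrt{h\log(1/h)}$ *for all $u\in[h,t]$, provided $G$ has constant sign on $[h,2h]$.*

*Proof.* By Equation A.4, $m$ reaches zero by time $t$ with probability $O(\sqrt t)$.

(1) Add the drift $\pm h^{-1/2}$ to $W$ on $[0,h]$, and apply Equation A.3.

(2) Write $N(h+u)=F(u)+Y(u)$, where $F$ comes from the noise after time $h$. Then $F$ has the law of $N$. The term $Y$ is independent of $F$ and is linear in the centered state at time $h$.

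Both $F+Y$ and $F-Y$ have the law of $N(h+\cdot)$. Apply (1) with both parameters equal to $2t$. Outside an event of probability $O(t^{1/4})$, both processes stay below $b(h+u)-|G(h+u)|/\sqrt{2t}$. So does their average $F$.

(3) The centered state is Gaussian in at most $n$ dimensions. Since $(5/4)^2<2$, multiplying it by $5/4$ changes its law by a density whose $L^2$ norm is bounded in terms of $n$. Outside an event of probability $O(t^{1/4})$, we therefore have

$$F(s)+\tfrac54Y(s)<b(h+s)\quad\text{and}\quad F(s)<b(s)\qquad(s\le t-h).$$

Combine these with weights $4/5$ and $1/5$, and put $u=h+s$.

(4) Let $L=\log(1/h)$, and let $\zeta$ be the claimed bound. For $i\ge1$, let $\mathcal E_i$ be the event that the first $u\ge h$ with $m(u)\le\zeta$ lies in $[ih,(i+1)h)$. Put $\mathcal E_0=\emptyset$.

For $ih\le t$, add to $W$ a drift of size $(hL)^{-1/2}$ on $[(i-1)h,(i+1)h]$, with the sign that $G$ has on $[h,2h]$. This leaves $m$ unchanged before $(i-1)h$ and lowers it by at least $\zeta$ on $[ih,(i+1)h]$. The image of $\mathcal E_i$ thus lies in $\mathcal E_{i-1}\cup\mathcal E_i$, and on this image $m$ reaches zero by time $2t$. In particular, each path belongs to at most two images.

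The increment of $W$ over the shifted interval exceeds $4\sqrt{hL}$ in size with probability at most $2h^4$. Off that event, the Girsanov density of the shift is at least $e^{-5}$. Therefore

$$\sum_{ih\le t}P(\mathcal E_i)\le2e^5P_0(\tau\le2t)+2h^3\lesssim\sqrt t.\qquad∎$$

#### A.4.2. A basis of cascade filters

List the eigenvalues of $B$, together with one extra zero, as $\mu_0\ge\dots\ge\mu_n$. Define the positive functions

$$\phi_n(t)=e^{\mu_nt},\qquad \phi_i(t)=\int_0^te^{\mu_i(t-s)}\phi_{i+1}(s)\,ds\quad(i<n). \tag{A.14}$$

They form the usual divided-difference basis for solutions of $\prod_i(d/dt-\mu_i)g=0$. Both $G$ and $b'$ solve this equation, so

$$G=\sum_{i=0}^{n-1}\alpha_i\phi_i,\qquad b'=\sum_{i=0}^n\beta_i\phi_i.$$

The term $i=n$ is absent from $G$ because $G(0)=0$. The following monotonicity is of a kind familiar from total positivity (Karlin, 1968).

**Lemma 3.** *For $i<n$, the ratio $\chi_i=t\phi_{i+1}/\phi_i$ is non-increasing and at most $n$. For all $i$ and $0<s\le t$,*

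$$e^{\mu_i(t-s)}\le\frac{\phi_i(t)}{\phi_i(s)}\le(t/s)^ne^{\mu_i(t-s)}. \tag{A.15}$$

*Proof.* With $\chi_n=0$, we have $t\phi_i'/\phi_i=\mu_it+\chi_i$. Argue by downward induction, and put $g=e^{-\mu_it}\phi_{i+1}$. Then $tg'/g=(\mu_{i+1}-\mu_i)t+\chi_{i+1}$ is non-increasing. Hence

$$\frac1{\chi_i(t)}=\int_0^1\frac{g(xt)}{g(t)}\,dx$$

is non-decreasing. Also $\chi_i(0+)=n-i$. Integrating $\phi_i'/\phi_i$ gives Equation A.15. ∎

Call a time *exceptional* if it equals some $1/|\mu_i|$, or if two nonzero terms in the expansion of $G$, or two in that of $b'$, have equal size there. By Lemma 3, $\phi_i/(t\phi_l)$ is non-decreasing for $i<l$. There are thus at most $(n+1)^2$ exceptional times.

Call a small $\delta$ *clean* if $[\delta^{10},\delta]$ contains no exceptional time. Put $\nu=11^{(n+1)^2}$. By the pigeonhole principle, every interval $[x^\nu,x]$ with $x$ small contains a clean number.

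If $\delta$ is clean and small, then throughout $[\delta^9,\delta^2]$ one term in each nonzero expansion exceeds every other by a factor of at least $2n$. On this interval $G$ and $b'$ have constant signs, and for a single index $j=j(\delta)\in\{0,\dots,n-1\}$,

$$\tfrac12|\alpha_j|\phi_j\le|G|\le\tfrac32|\alpha_j|\phi_j,\qquad |b'|\ge\tfrac12\max_i|\beta_i|\phi_i. \tag{A.16}$$

By the same monotonicity, $j(\delta')\ge j(\delta)$ for clean $\delta'<\delta$.

#### A.4.3. Each exponential change of scale requires a new filter

**Lemma 4.** *Let $\delta,\delta'$ be clean, with $\delta$ below a small constant. Suppose that*

$$R\le\delta^{-1/4},\qquad \log(1/\delta')\ge\delta^{-5},\qquad \delta'^{\,8}\ge M^{-2}.$$

*Then $j(\delta')>j(\delta)$.*

*Proof.* Suppose that both indices equal $j$. Put $\ell=\delta^8$ and $\alpha=|\alpha_j|$. We use the following instances of Lemma 2:

- part 1 with $h=t=\delta^7$, and with $h=t=\delta'^{\,8}$;
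- parts 1 and 4 with $h=\ell$ and $t=\delta^3$;
- part 2 with $h=t=\ell$;
- parts 2 and 3 with $h=t/4$, for each dyadic interval $[t/2,t]$ that meets $[\delta'^{\,8},\delta^3]$.

Their failure probabilities sum to $O(\delta^{3/4})$. Fix a path on which all of them, and Equation A.13, hold.

Let $u$ lie in $[\delta^7,\delta^3]$ or $[\delta'^{\,8},\delta'^{\,3}]$. Use the dyadic instance of part 2 if $b'\le0$ near $u$, and of part 3 otherwise. With Equation A.16, this gives

$$m(u)\gtrsim|\beta_i|\int_{I_u}\phi_i\qquad\text{for every }i, \tag{A.17}$$

where $I_u$ is an interval with endpoint $u$ and length between $u/4$ and $u/2$.

*Step 1: a time at which the margin is small.* Equation A.13 gives $a_*(\delta^3)\le\delta^{-13/4}$, and $2\delta^{-13/4}<M$. So some $u_1\le\delta^3$ satisfies

$$m(u_1)\le2\delta^{-13/4}|G(u_1)|. \tag{A.18}$$

Part 1 gives $m>\delta^{-7/2}|G|$ up to time $\delta^7$. Hence $u_1>\delta^7$.

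*Step 2: the rates $\mu_j$ and $\mu_{j+1}$ are moderate.* Since $\delta$ is clean, each $|\mu_i|$ is either below $1/\delta$ or above $\delta^{-10}$.

If $\mu_j>\delta^{-10}$, Equation A.15 gives $\phi_j(u_1-\ell)\le\phi_j(u_1)/6$. Part 1 and Equation A.16 then give $m(u_1)\gtrsim\delta^{-4}|G(u_1)|$, contrary to Equation A.18. So $\mu_j<1/\delta$.

If $\mu_{j+1}<-\delta^{-10}$, then for $s\in[\ell,2\ell]$, Equation A.14 and Lemma 3 give

$$\phi_j(u_1)\lesssim\phi_j(s)+\int_s^\infty\phi_{j+1}\lesssim\phi_j(s)+s\phi_{j+1}(s)\lesssim\phi_j(s).$$

Part 4 then gives $m(u_1)\gtrsim\delta^{-4}|G(u_1)|/\sqrt{\log(1/\delta)}$, again contrary to Equation A.18.

Thus $|\mu_j|,|\mu_{j+1}|<1/\delta$. Write $\psi=\phi_{j+1}$. For $0<s\le t\le\delta$, Equations A.14 and A.15 imply

$$\phi_j(t)\asymp t\psi(t),\qquad \psi(s)\lesssim\psi(t),\qquad \psi(t)\lesssim\psi(t/2). \tag{A.19}$$

*Step 3: terms of $b'$ with $i\le j+1$.* For these terms $\phi_i/\psi$ is non-decreasing. The interval $I_{u_1}$ lies beyond $2\ell$. So for $s\le2\ell$, Equations A.16–A.19 give

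$$\frac{|\beta_i|\phi_i(s)}{\psi(s)}\le\frac{|\beta_i|\int_{I_{u_1}}\phi_i}{\int_{I_{u_1}}\psi}\lesssim\frac{m(u_1)}{u_1\psi(u_1)}\lesssim\alpha\delta^{-13/4}.$$

Consequently,

$$|\beta_i|\int_0^{2\ell}\phi_i\lesssim\delta^{3/4}\,\alpha\sqrt\ell\,\psi(\ell). \tag{A.20}$$

*Step 4: terms of $b'$ with $i\ge j+2$.* For $u\in[\delta'^{\,8},\delta'^{\,3}]$ we claim that

$$|\beta_i|\int_u^{2\ell}\phi_i\lesssim m(u)\,\frac{\psi(\ell)}{\psi(u)}. \tag{A.21}$$

If $\mu_iu\le-1$, cover $[u,\infty)$ by successive translates of $I_u$. By Equation A.15, the integral of $\phi_i$ over the $l$-th translate is at most $(1+l)^ne^{-l/4}\int_{I_u}\phi_i$. Summing over $l$ and using Equations A.17 and A.19 proves the claim.

If $\mu_iu>-1$, then $-1/u<\mu_i\le\mu_{j+2}<1/\delta$. Hence $m(u)\gtrsim|\beta_i|u\phi_i(u)$ and $\psi(u)\asymp u\phi_{j+2}(u)$. Since $\phi_i/\phi_{j+2}$ is non-increasing,

$$\int_u^{2\ell}\phi_i\le\frac{\phi_i(u)}{\phi_{j+2}(u)}\int_0^{2\ell}\phi_{j+2}\lesssim u\phi_i(u)\,\frac{\psi(\ell)}{\psi(u)}.$$

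This proves the claim in the remaining case.

*Step 5: the contradiction.* Insert Equations A.20 and A.21 into part 2 with $h=t=\ell$. For $u\in[\delta'^{\,8},\delta'^{\,3}]$ we get

$$m(u)\ge(c-C\delta^{3/4})\,\alpha\sqrt\ell\,\psi(\ell)-C\,m(u)\frac{\psi(\ell)}{\psi(u)}.$$

Since $\psi(u)\lesssim\psi(\ell)$, it follows that $m(u)\gtrsim\alpha\sqrt\ell\,\psi(u)$. The assumption $j(\delta')=j$ gives $|G(u)|\asymp\alpha u\psi(u)$. Therefore

$$m(u)\gtrsim\delta^4|G(u)|/u.$$

For $u\le\delta'^{\,8}$, part 1 gives $m(u)>\delta'^{\,-4}|G(u)|$, and $\delta'^{\,-4}\le M$. Hence $a_*(t)\gtrsim\delta^4/t$ for all $t\in[\delta'^{\,4},\delta'^{\,3}]$. Equation A.13 now gives

$$R\gtrsim\delta^4\log(1/\delta')\ge1/\delta,$$

contrary to $R\le\delta^{-1/4}$. ∎

#### A.4.4. Completion of the proof

Choose a clean $\delta_0\in[R^{-4\nu},R^{-4}]$. It is small because $C_1$ is large. Given $\delta_i$, choose a clean $\delta_{i+1}$ with

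$$\delta_i^{-5}\le\log(1/\delta_{i+1})\le\nu\delta_i^{-5}.$$

If $\delta_n^8\ge M^{-2}$, Lemma 4 gives $j(\delta_0)<\dots<j(\delta_n)$. This is impossible, since only $n$ indices are available. Therefore $M<\delta_n^{-4}$. Taking logarithms $n$ times, we find

$$\log^{(n)}M\lesssim\delta_0^{-5}\le R^{20\nu}.$$

Since $R=C_1(1+\mathrm{DT}/M)$ and $M=\varepsilon^{-1/2}$, the lower bound in Equation 4.1 holds with $\gamma_n=1/(20\nu)$. ∎
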